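\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Vfree}{V_{\mathrm{free}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Impossibility of Continuous Canonicalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonicalization and frame averaging make an arbitrary model invariant by moving its input into one or several standard poses. Dym, Lawrence and Siegel proved that, for the usual symmetries of point clouds, these methods can destroy continuity. We give short proofs of their impossibility theorems from first principles. For $O(d)$ and $SO(d)$, one explicit family of point clouds rules out continuous canonicalization in all dimensions at once, without quotient spaces, homology or induction on the dimension. For finite groups, one test function and two inequalities suffice. The same family of clouds shows that frames of bounded size for $SO(d)$ cannot preserve continuity, which Dym, Lawrence and Siegel proved for $d=2$ and conjectured for larger $d$.
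\end{abstract}

\section{Introduction}

Many learning tasks on point clouds are unaffected by rotating, reflecting or relabeling the points. A generic network can be made to respect such a symmetry by \emph{canonicalization}, which replaces each input by a chosen member of its orbit \citep{kaba}. \emph{Frame averaging} \citep{puny} chooses several members and averages the outputs. In both cases one would like a continuous network to yield a continuous model.

\citet{dls} showed that this is often impossible. For clouds of $n$ points in $\RR^d$, they ruled out continuous canonicalization for $O(d)$ when $n>d$ and for $SO(d)$ when $n\ge d\ge2$, and showed that these ranges are sharp. For $d,n\ge 2$ they proved that a continuity-preserving frame for $S_n$ must use every permutation, and for $n\geq2$ that one for $SO(2)$ cannot have bounded size. These results motivate weighted frames, such as those of \citet{pozdnyakov}, whose minimal size for permutations is studied by \citet{baris}.

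Related obstructions appear in work on representations of rotations \citep{zhou,xiang}. \citet{baker} also have a non-existence result for continuous frames, which we know through the account in \citet{sanchez}. The only earlier proof we know of that covers the full range of $d$ and $n$ is that of Dym et al. For $SO(d)$, it identifies an orbit map with the Hopf fibration, excludes a section using second homology, and then reduces dimension $d$ to dimension $d-1$ by constructing a continuous correcting rotation. We avoid all three steps by evaluating the canonicalization on a single disc of inputs.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Canonicalization:} We treat $O(d)$ and $SO(d)$ by one argument. For $O(d)$ it rests on the intermediate value theorem. For $SO(d)$ it rests on the planar analogue, which we prove in a few lines.
\item \textbf{Frames for finite groups:} We shorten the proof that the frame must be the whole group. Points with non-trivial stabilizer no longer need a separate argument.
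\item \textbf{Frames for rotations:} We deduce the $SO(2)$ theorem from the same disc of inputs and Newton's identities, and extend it to $SO(d)$ for all $n\ge d\ge2$.
\end{enumerate}

Table~\ref{tab:compare} compares the proofs. Several ideas are borrowed. From \citet{dls} we keep the use of connectedness for finite groups, the idea of working near a degenerate cloud, and the device of padding an $SO(2)$ frame to a fixed size and multiplying its elements. Describing a frame by the orbit points it selects is the viewpoint of \citet{ma}. Our disc is modeled on the standard $2$-cell of $\CC P^1$ \citep[Example~0.6]{hatcher}. Lemma~\ref{lem:zero} is classical, as is the encoding of multisets by power sums, familiar in this field from \citet{zaheer}.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.3cm}|p{6.2cm}|p{4.9cm}|}\hline
\textbf{Result} & \textbf{\citet{dls}} & \textbf{This paper}\\ \hline
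$SO(d)$ canonicalization & Prop.~2.7: Hopf fibration, second homology, induction on $d$ & Theorem~\ref{thm:canon}: a disc of clouds\\ \hline
$O(d)$ canonicalization & Prop.~2.7: fundamental group of a quotient, induction on $d$ & Theorem~\ref{thm:canon}: an interval of clouds\\ \hline
Finite group frames & Thm.~2.8: connectedness, then a second test function and a coset count on the closure & Theorem~\ref{thm:finite}: connectedness, one test function\\ \hline
$SO(2)$ frames & Thm.~2.10: a homotopy in a symmetric product, built on a compactified quotient & Theorem~\ref{thm:so2}: the disc and Newton's identities\\ \hline
$SO(d)$ frames, $d\ge3$ & Conjectured in Table~1 & Theorem~\ref{thm:sod}: the same tools\\ \hline
\end{tabular}
\caption{The impossibility results and the ingredients of their proofs.}
\label{tab:compare}
\end{table}

\subsection{Paper structure}

Section~\ref{sub:canon} contains the complete proof of the main theorem, on canonicalization. Section~\ref{sub:frames} states the results on frames, and Appendix~\ref{app:proofs} proves them. No proof relies on a result of \citet{dls}.

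\section{Canonicalization and frames}

\paragraph{Preliminaries}
Throughout, a compact group $G$ with identity $e$ acts continuously on a metric space $V$. We write $\Vfree$ for the set of points fixed only by $e$. Our main example is the space $V=\RR^{d\times n}$ of point clouds $X=(x_1,\dots,x_n)$, with the Frobenius norm. The groups $O(d)$ and $SO(d)$ act on it by left multiplication, and $S_n$ permutes the columns. The standard basis of $\RR^d$ is $e_1,\dots,e_d$.

\subsection{Canonicalization}\label{sub:canon}

\begin{defn}[Canonicalization]
A canonicalization is a map $y:V\to V$ such that $y(v)\in Gv$ and $y(gv)=y(v)$ for all $v\in V$ and $g\in G$.
\end{defn}

The only topological fact we need is the following.

\begin{lem}\label{lem:zero}
Let $\KK$ be $\RR$ or $\CC$, let $D=\{z\in\KK:|z|\le1\}$, and let $\phi:D\to\KK$ be continuous. Then $\phi$ has a zero in each of these cases:
\begin{enumerate}
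\item $\KK=\RR$ and $\phi(-1)=-\phi(1)$;
\item $\KK=\CC$ and, for some integer $N\ge1$, $\phi(z)=z^N\phi(1)$ whenever $|z|=1$.
\end{enumerate}
\end{lem}

\begin{proof}
The first case is the intermediate value theorem. In the second, suppose that $\min|\phi|>0$. By uniform continuity, for large $m$ all ratios $\phi(\frac{j}{m}z)/\phi(\frac{j-1}{m}z)$, with $1\le j\le m$ and $z\in D$, lie within $1/2$ of $1$. Summing their principal logarithms over $j$ gives a continuous function $L$ with $\exp L=\phi/\phi(0)$. Then $t\mapsto L(\exp(it))-L(1)-iNt$ is continuous with values in $2\pi i\ZZ$, hence constant. But it equals $0$ at $t=0$ and $-2\pi iN$ at $t=2\pi$.
\end{proof}

\begin{thm}\label{thm:canon}
Let $G=O(d)$ with $n>d\ge1$, or $G=SO(d)$ with $n\ge d\ge2$. Then the action of $G$ on $\RR^{d\times n}$ has no continuous canonicalization.
\end{thm}

\paragraph{The test clouds.}
Put $(\KK,k)=(\RR,1)$ for $O(d)$ and $(\KK,k)=(\CC,2)$ for $SO(d)$. Identify $\KK$ with the span of $e_1,\dots,e_k$, so that $1=e_1$, and let $P:\RR^d\to\KK$ be the orthogonal projection. For $|z|=1$, let $R_z\in G$ multiply $\KK$ by $z$ and fix $e_{k+1},\dots,e_d$. Given $\eps>0$, define
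\begin{equation}\label{eq:clouds}
X_z=\bigl(\eps z,\ \eps(1-|z|),\ e_{k+1},\dots,e_d,\ 0,\dots,0\bigr)\in\RR^{d\times n},\qquad z\in D.
\end{equation}
This requires $n\ge d-k+2$, which is exactly the hypothesis of the theorem. The clouds have three properties.
\begin{enumerate}
\item[(a)] $X_z=R_zX_1$ when $|z|=1$.
\item[(b)] $X_z\in\Vfree$. Indeed, the first two columns never both vanish, so the rank is $d$ for $O(d)$ and at least $d-1$ for $SO(d)$, and a rotation that fixes a hyperplane pointwise is the identity.
\item[(c)] As $\eps\to0$, $X_z$ tends to $X_*=(0,0,e_{k+1},\dots,e_d,0,\dots,0)$, uniformly in $z$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:canon}]
Suppose that $y$ is a continuous canonicalization. By (c), we can fix $\eps$ so that
\begin{equation}\label{eq:close}
\|y(X_z)-y(X_1)\|<1\qquad\text{for all }z\in D.
\end{equation}
Multiplying $y$ by a fixed element of $G$, we may also assume that $y(X_1)=X_1$.

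By (b), there is a unique $h_z\in G$ with $y(X_z)=h_z^TX_z$. It is continuous in $z$: if $z_m\to z$, every limit point of $h_{z_m}$ in the compact group $G$ solves the equation defining $h_z$. For $|z|=1$, (a) gives $y(X_z)=X_1$, so $h_z=R_z$ and $Ph_ze_1=z$.

Lemma~\ref{lem:zero}, applied to $\phi(z)=Ph_ze_1$, now gives a $z$ for which the unit vector $u=h_ze_1$ satisfies $Pu=0$. The first row of $y(X_z)$ is then the unit vector
\[
u^TX_z=(0,0,u_{k+1},\dots,u_d,0,\dots,0),
\]
while the first row of $y(X_1)=X_1$ is $(\eps,0,\dots,0)$. This contradicts \eqref{eq:close}. (If $d=k$, then $Pu=0$ is already impossible.)
\end{proof}

\begin{remark}
Some form of Lemma~\ref{lem:zero} is unavoidable, because the theorem implies that there is no continuous retraction $r$ of the disc onto the circle. Given such an $r$, define $h$ on $\CC^2\setminus\{0\}$ by $h(a,b)=a/|a|$ for $|a|\ge|b|$ and $h(a,b)=r(a/b)\,b/|b|$ for $|a|\le|b|$. Then $y(X)=h(X)^{-1}X$, with $y(0)=0$, would be a continuous canonicalization for $SO(2)$.
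\end{remark}

\subsection{Frames}\label{sub:frames}

Following \citet{puny}, a \emph{frame} assigns to each $v\in V$ a non-empty set $\F(v)\subseteq G$, with $\F(gv)=g\F(v)$ for all $g\in G$. Wherever $\F(v)$ is finite, the frame average of a function $f$ is
\[
\I[f](v)=\frac1{|\F(v)|}\sum_{g\in\F(v)}f(g^{-1}v).
\]
We say that $\F$ \emph{preserves continuity on} $W\subseteq V$ if the restriction of $\I[f]$ to $W$ is continuous for every continuous $f:V\to\RR$.

\begin{thm}\label{thm:finite}
Let $G$ be finite and $\Vfree$ connected, and let $W$ be either $\Vfree$ or its closure. If $\F$ preserves continuity on $W$, then $\F(v)=G$ for all $v\in W$.
\end{thm}

\begin{proof}[Proof idea]
A bump function at $v$ detects whether $e\in\F(v)$. It shows that this condition is closed in all of $W$ and open in $\Vfree$.
\end{proof}

\begin{remark}
Theorem~2.8 of \citet{dls} is worded with its hypothesis on $\Vfree$ and its conclusion on the closure, but its proof uses continuity on the closure. This is necessary. For $S_3$ acting on $\RR^{2\times3}$, take $\F=S_3$ on $\Vfree$, and elsewhere let $\F(X)$ consist of those $g$ for which $g^{-1}X$ is lexicographically sorted. This frame preserves continuity on $\Vfree$, yet has size $2$ at $(a,a,b)$ when $a\ne b$.
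\end{remark}

\begin{cor}\label{cor:sn}
Let $d,n\ge2$. The only frame for $S_n$ that preserves continuity on $\RR^{d\times n}$ is $\F\equiv S_n$. In particular, this action has no continuous canonicalization. The same holds on the set of clouds with distinct columns.
\end{cor}

For rotations, we return to the clouds \eqref{eq:clouds}.

\begin{thm}\label{thm:so2}
Let $n\ge2$, and let $\F$ be a frame for $SO(2)$ on $\RR^{2\times n}$ with $\sup_{X\ne0}|\F(X)|<\infty$. Then $\F$ does not preserve continuity, even on $\RR^{2\times n}\setminus\{0\}$.
\end{thm}

\begin{proof}[Proof idea]
If averages over the frame are continuous, then by Newton's identities so are products. The product of the rotations in $\F(X_z)$, taken with suitable multiplicity, then violates Lemma~\ref{lem:zero}.
\end{proof}

In dimension $d$, a cloud of rank at most $d-2$ has an infinite stabilizer in $SO(d)$. Every frame is infinite at such a cloud, and its average there is a matter of convention. We therefore measure size on $\Vfree$ and state the result in a form that applies under any convention.

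\begin{thm}\label{thm:sod}
Let $n\ge d\ge2$, and let $\F$ be a frame for $SO(d)$ on $V=\RR^{d\times n}$ with $\sup_{X\in\Vfree}|\F(X)|<\infty$. Then for some real polynomial $f$, the function $\I[f]:\Vfree\to\RR$ has no continuous extension to $V$.
\end{thm}

\begin{proof}[Proof idea]
We multiply the complex numbers $Pgw$, for $g\in\F(X_z)$, in place of the rotations. For a generic vector $w$ and small $\eps$, none of them vanishes.
\end{proof}

This proves the conjecture in the caption of Table~1 of \citet{dls}.

\section{Conclusion and open questions}

The obstruction to continuous canonicalization is already visible on an interval of point clouds for $O(d)$, and on a disc for $SO(d)$. The same disc obstructs frames of bounded size. For $d\ge3$, the proof of Theorem~\ref{thm:sod} uses a limit at the degenerate cloud $X_*$, so it does not decide for which $n$ a bounded frame can preserve continuity on $\Vfree$ alone. It also gives no lower bound for weighted frames, since the product requires integer multiplicities. An equally direct argument in that setting would be of interest.

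\appendix

\section{Proofs}\label{app:proofs}

\subsection{Finite groups}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $C=\{v\in W:e\in\F(v)\}$. For $v\in W$, equivariance says that $g\in\F(v)$ if and only if $g^{-1}v\in C$. So $C$ meets every orbit in $W$, and it suffices to prove that $C=W$.

Let $v_m\to v$ in $W$. Choose a continuous $f\ge0$ that equals $1$ at $v$ and $0$ on the rest of the finite orbit $Gv$. Since $\I[f](v)$ averages $f$ over the points of $C\cap Gv$, it is positive exactly when $v\in C$. By hypothesis, it is the limit of $\I[f](v_m)$.
\begin{itemize}
\item If every $v_m$ lies in $C$, then $\I[f](v_m)\ge f(v_m)/|G|\to1/|G|$, so $v\in C$.
\item If no $v_m$ lies in $C$ and $v\in\Vfree$, then $\I[f](v_m)\le\sum_{g\ne e}f(g^{-1}v_m)\to0$, so $v\notin C$.
\end{itemize}
Thus $C$ is closed in $W$, and $C\cap\Vfree$ is open in $\Vfree$. By connectedness $C$ contains $\Vfree$, and since it is closed it equals $W$.
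\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sn}]
Here $\Vfree$ is the dense set of clouds with distinct columns. Given two such clouds, choose a third that shares no point with either. Each of the two can be joined to the third within $\Vfree$ by moving one point at a time, because $\RR^d$ minus a finite set is path connected for $d\ge2$. So $\Vfree$ is connected and Theorem~\ref{thm:finite} applies.

A continuous canonicalization $y$ would give the frame $\F(X)=\{g:g^{-1}X=y(X)\}$. This frame preserves continuity, since $\I[f]=f\circ y$, but it has size $1<n!$ on $\Vfree$.
\end{proof}

\subsection{Rotations}

Both remaining proofs begin in the same way. Suppose that $|\F|\le M$ on $\Vfree$, and put $N=M!$. For $X\in\Vfree$, let $g_1(X),\dots,g_N(X)$ list the elements of $\F(X)$ in any order, each repeated $N/|\F(X)|$ times. For $f:V\to\CC$, define
\[
\Pi[f](X)=\prod_{\ell=1}^Nf\bigl(g_\ell(X)^{-1}X\bigr).
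\]
The $j$-th powers of these $N$ factors sum to $N\,\I[f^j](X)$. Newton's identities express the product of $N$ numbers as a polynomial in their first $N$ power sums. Hence
\begin{equation}\label{eq:newton}
\Pi[f]=Q_N\bigl(\I[f],\I[f^2],\dots,\I[f^N]\bigr)\quad\text{on }\Vfree,
\end{equation}
for a polynomial $Q_N$ that depends only on $N$. Continuity assumptions on $\I$ pass from real to complex functions by linearity. We use the clouds \eqref{eq:clouds} with $\KK=\CC$.

\begin{proof}[Proof of Theorem~\ref{thm:so2}]
Identify $V$ with $\CC^n$ and $SO(2)$ with the unit circle, and suppose that $\F$ preserves continuity on $\Vfree=V\setminus\{0\}$. Take $\eps=1$ and put $\phi(z)=\prod_\ell g_\ell(X_z)$. For the functions $p_j(X)=\bar x_j$ we have
\[
\Pi[p_1](X_z)=\bar z^N\phi(z),\qquad \Pi[p_2](X_z)=(1-|z|)^N\phi(z).
\]
The left sides are continuous on $D$ by \eqref{eq:newton}, and $z$ and $1-|z|$ have no common zero, so $\phi$ is continuous. By (a) and equivariance, $\phi(z)=z^N\phi(1)$ for $|z|=1$. Since $|\phi|=1$ everywhere, this contradicts Lemma~\ref{lem:zero}.
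\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sod}]
Suppose that $\I[f]$ extends continuously to $V$ for every real polynomial $f$. By \eqref{eq:newton}, so does $\Pi[f]$, for every polynomial $f$ in the entries of $X$ with complex coefficients.

\textbf{Choice of $w$.} Take a sequence in $\Vfree$ that tends to $X_*$. By compactness, pass to a subsequence along which each $g_\ell(X)$ converges to some $g_\ell^*\in SO(d)$. Choose a unit vector $w$ outside the $N$ proper subspaces $\ker(Pg_\ell^*)$ of $\RR^d$, and put
\[
\phi(z)=\prod_{\ell=1}^N P\,g_\ell(X_z)\,w\ \in\CC .
\]
For $|z|=1$ we have $PR_z=zP$, so (a) and equivariance give $\phi(z)=z^N\phi(1)$. To contradict Lemma~\ref{lem:zero}, we show that for small $\eps$ the function $\phi$ has no zero and is continuous.

\textbf{No zero.} Let $q(X)=1-\sum_{j=3}^d\langle x_j,w\rangle^2$. If $X$ is $X_*$ or one of the $X_z$, then for every $g\in SO(d)$,
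\[
q(g^{-1}X)=1-\sum_{j=3}^d\langle e_j,gw\rangle^2=|Pgw|^2.
\]
Taking the limit along our subsequence shows that the extension of $\Pi[q]$ has the value $\prod_\ell|Pg_\ell^*w|^2>0$ at $X_*$. By (c), we can therefore fix $\eps$ so that $|\phi(z)|^2=\Pi[q](X_z)>0$ for all $z\in D$.

\textbf{Continuity.} For $j=1,2$, let $p_j(X)=\langle x_j,w\rangle+i\det(x_j,w,x_3,\dots,x_d)$. For $a\in\CC\subseteq\RR^d$ and $u\in\RR^d$, expanding the determinant gives
\[
\langle a,u\rangle+i\det(a,u,e_3,\dots,e_d)=\bar a\,Pu .
\]
Rotations preserve inner products and determinants. So, taking $u=gw$, we get $p_1(g^{-1}X_z)=\eps\bar z\,Pgw$ and $p_2(g^{-1}X_z)=\eps(1-|z|)\,Pgw$. Therefore
\[
\Pi[p_1](X_z)=\eps^N\bar z^N\phi(z),\qquad \Pi[p_2](X_z)=\eps^N(1-|z|)^N\phi(z).
\]
The first identity shows that $\phi$ is continuous where $z\ne0$, and the second that it is continuous where $|z|<1$. Thus $\phi$ is continuous on $D$, which completes the proof.
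\end{proof}

\end{document}
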